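# A universal margin-free analogue of mutual information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mutual information adds up over independent pairs of variables, cannot be increased by processing either variable, and equals $\log m$ when the two variables share one of $m$ values. But it changes with the margins, so it does not measure dependence in the odds-ratio sense. This paper constructs a measure which has these three properties, is invariant under marginal replacements, is continuous in the odds ratios, and vanishes only under independence. It is defined for every joint distribution, singular ones included, and for any number of variables. It is the value of a game in which two players alternately stratify the cells of a table. The measure dominates mutual information, and no additive margin-free measure doing so can be smaller to first order near independence. A normalised version satisfies Rényi's postulates (A)–(F), while (G) is shown to be unattainable. The construction also gives a continuum of new points in the asymptotic spectrum of nonnegative matrices.

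## 1 Introduction

There are two classical ways of saying how strongly two variables are related. Shannon's mutual information treats the relationship as a quantity: it has a unit, two independent copies carry twice as much of it, and noise can only destroy it. The tradition of Yule (1912) and Edwards (1963) insists instead that the answer be free of the margins, and this leads to odds ratios.

Geenens (2023) developed the second view into a general definition. Dependence is what must be added to the margins to identify a joint distribution. He deduced that two distributions have the same dependence when their likelihood ratio has the form $\alpha(x)\beta(y)$, and he observed that this disqualifies mutual information as a dependence measure. He proposed a substitute for finite tables, and closed with two directions for further work: making such a measure universal, and going beyond two variables.

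We answer both, and we show that the calculus of mutual information need not be given up in exchange. There is a measure, defined on all joint distributions, which is margin-free, additive, monotone under processing, calibrated in nats and continuous in the odds ratios (Theorems 4.1 and 4.2). To our knowledge, no such measure was available even for finite tables.

Several earlier quantities have some of these properties. The maximal log-odds ratio of Birkhoff (1957), like the projective mutual information of Ji, Regula and Wilde (2023), is infinite as soon as the support is not a rectangle. The self-scaled bound of Fawzi and Parrilo (2016) is margin-free and monotone, but we know of no proof that its logarithm is additive. The closest work is that of Chee, Le and Ta (2024), who studied multiplicative monotone functions of nonnegative matrices and exhibited two: the rank and the fractional cover number. Neither can tell an odds ratio of $1.01$ from an odds ratio of $100$.

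Section 2 sets out the requirements and the idea of the construction. Section 3 carries it out for positive tables, and Section 4 extends it to all distributions. Section 5 compares the measure with mutual information, Section 6 draws further consequences, and Section 7 concludes. The proofs are in the Appendix.

## 2 Heuristic

Let $X$ and $Y$ take values in arbitrary measurable spaces, and let $\pi$ be their joint distribution. Following Geenens (2023), write $\pi\sim\pi^*$ when
$$\frac{d\pi^*}{d\pi}(x,y)=\alpha(x)\beta(y)\tag{2.1}$$
for positive measurable functions $\alpha$ and $\beta$. No dominating product measure is assumed. We write $\Psi(X,Y)$ or $\Psi(\pi)$ interchangeably, $\mathrm{MI}$ denotes mutual information, and logarithms are natural.

**Definition 2.1.** A **margin-free information** is a map $\Psi$ from bivariate distributions to $[0,\infty]$, symmetric in the two variables, with the following properties.

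- **(P1) Margin-freeness.** If $\pi\sim\pi^*$, then $\Psi(\pi)=\Psi(\pi^*)$.
- **(P2) Faithfulness.** $\Psi(X,Y)=0$ if and only if $X$ and $Y$ are independent.
- **(P3) Monotonicity.** If $X'$ and $Y'$ are obtained by passing $X$ and $Y$ independently through two Markov kernels, then $\Psi(X',Y')\le\Psi(X,Y)$.
- **(P4) Additivity.** If $(X_1,Y_1)$ and $(X_2,Y_2)$ are independent, then $\Psi((X_1,X_2),(Y_1,Y_2))=\Psi(X_1,Y_1)+\Psi(X_2,Y_2)$.
- **(P5) Calibration.** If $X$ takes exactly $m$ values, each with positive probability, then $\Psi(X,X)=\log m$.
- **(P6) Continuity.** If $d\pi_n/d\pi=\alpha_n(x)\beta_n(y)e^{h_n(x,y)}$, with $\alpha_n,\beta_n>0$ and $\sup|h_n|\to0$, then $\Psi(\pi_n)\to\Psi(\pi)$.

Invariance under one-to-one bimeasurable relabelling of either variable follows from (P3). The natural candidates all fail some requirement.

**Example 2.1. The largest odds ratio.** For a positive matrix $K$, let
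$$\Delta(K)=\max_{x,x',y,y'}\log\frac{K(x,y)K(x',y')}{K(x,y')K(x',y)}.$$
This quantity is additive and monotone. It is unbounded on $2\times2$ tables, where (P3) and (P5) impose the bound $\log2$. An increasing transformation cannot repair this, because only linear ones preserve additivity. □

**Example 2.2. The rank.** On finite tables, the logarithm of the rank satisfies (P1)–(P5). It jumps from $0$ to $\log 2$ when the odds ratio of a $2\times2$ table leaves $1$, so it violates (P6). □

**Example 2.3. Standardised mutual information.** One may take the mutual information of the equivalent table with uniform margins, which is the discrete copula of Geenens (2020). This violates (P3). If $X=Y$ is binary, the value is $\log2$. If one category is split at random into two, separately for each variable, the value becomes the entropy of $(1/3,2/3)$. Merging the categories again therefore increases it.

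One may instead maximise $\mathrm{MI}$ over the class (2.1). This violates (P4), as Section 5 shows. □

Our construction starts from an *average* log-odds ratio. Put a probability weighting $\nu$ on the cells of a positive table $K$, and let $\nu^\perp$ be the product of the two margins of $\nu$. Set
$$u_K(\nu)=\mathbb E_\nu\log K-\mathbb E_{\nu^\perp}\log K.\tag{2.2}$$
This is half the expected log-odds ratio between two cells drawn independently from $\nu$, so it is margin-free. For a Kronecker product of two tables it splits into the sum of two such terms, whatever $\nu$ is. Its defect is that it is unbounded, even for tables of a fixed size.

Now let a proponent choose $\nu$ so as to make (2.2) large, and let a sceptic try to explain the association away by stratifying the cells. The sceptic pays for the information that the strata carry about the cell. Stratifying by rows removes all association and costs at most the logarithm of the number of rows, which is the scale required by (P5). As in Simpson's paradox, further stratification may bring the association back, and the proponent may stratify further at no cost. The exchange continues without limit. The value of this game is exactly additive.

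## 3 The stratification game and its defining properties

### 3.1 Framework

Let $\mathcal Z$ be a finite set, let $\mathcal P$ be the simplex of distributions on $\mathcal Z$, and let $H$ be Shannon entropy.

A *stratification* of $\nu\in\mathcal P$ is a finite decomposition $\nu=\sum_wp_w\nu_w$, with $p_w>0$ and $\nu_w\in\mathcal P$. It is *proper* if some $\nu_w$ differs from $\nu$. Equivalently, one draws $Z\sim\nu$, draws $W$ from a Markov kernel $q(w|z)$, and lets $\nu_w$ be the distribution of $Z$ given $W=w$. The *cost* of the stratification is
$$I(Z;W)=H(\nu)-\mathbb E\,H(\nu_W).$$

For a continuous function $f$ on $\mathcal P$, one move of each player is described by
$$\mathsf Cf(\nu)=\max\ \mathbb Ef(\nu_W),\qquad \mathsf Mf(\nu)=\min\ \{I(Z;W)+\mathbb Ef(\nu_W)\},$$
where the extrema run over stratifications of $\nu$. Thus $\mathsf Cf$ is the concave envelope of $f$, and $\mathsf Mf=H-\mathsf C(H-f)$.

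Call $g$ *$H$-convex* if $g-H$ is convex. Equivalently,
$$g(\nu)\le I(Z;W)+\mathbb Eg(\nu_W)\quad\text{for every stratification of every }\nu.\tag{3.1}$$

### 3.2 The value

Fix a continuous payoff $u$ on $\mathcal P$.

**Definition 3.1.** An *upper function* for $u$ is a continuous concave function $f$ such that every $\nu$ with $f(\nu)<u(\nu)$ has a proper stratification satisfying
$$I(Z;W)+\mathbb Ef(\nu_W)\le f(\nu).$$
A *lower function* for $u$ is a continuous $H$-convex function $g$ such that every $\nu$ with $g(\nu)>u(\nu)$ has a proper stratification satisfying
$$\mathbb Eg(\nu_W)\ge g(\nu).$$

Informally, an upper function is a bound that the sceptic can enforce, and a lower function is one that the proponent can enforce.

**Lemma 3.1.** *Every lower function is at most every upper function. Exactly one function $V[u]$ is both. It is the increasing uniform limit of*
$$v_0\equiv\min u,\qquad v_{n+1}=\mathsf C\,\mathsf M\,\max(u,v_n).\tag{3.2}$$

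This lemma adapts the functional equations that Mertens and Zamir (1971) introduced for repeated games with incomplete information. Their interpretation as a splitting game, and comparison arguments at extreme points, are found in Laraki (2001) and Rosenberg and Sorin (2001). Entropy costs for splitting appear in Gentzkow and Kamenica (2014), and iterated envelopes appear in information theory in Ma and Ishwar (2013). The trade-off in a single move of the sceptic resembles that in the Elias bound of coding theory (Blahut, 1977). What is new here is the combination with the payoff (2.2), and the properties that follow from it.

### 3.3 Positive tables

For a finite matrix $K$ with positive entries, let $\mathcal Z$ be its set of cells. For $c\in(0,1]$, define
$$\phi_c(K)=\max_{\nu\in\mathcal P}V[c\,u_K](\nu).\tag{3.3}$$
Let $J_{m,\varepsilon}$ be the $m\times m$ matrix with $1$ on the diagonal and $\varepsilon$ elsewhere.

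**Theorem 3.1.** *Let $c\in(0,1]$, and let $K,L,K_1,K_2,\ldots$ be positive matrices.*

(a) *$\phi_c(K)$ depends only on the odds ratios of $K$ and is unchanged by transposition. Also $0\le\phi_c(K)\le c\max u_K\le c\Delta(K)/2$. If all the numbers $\log(L(x,y)/K(x,y))$ lie in an interval of length $\delta$, then $|\phi_c(K)-\phi_c(L)|\le c\delta$.*

(b) *$\phi_c(K_1\otimes K_2)=\phi_c(K_1)+\phi_c(K_2)$.*

(c) *If $A,B$ are nonnegative matrices and $AKB^{\mathsf T}$ is positive, then $\phi_c(AKB^{\mathsf T})\le\phi_c(K)$.*

(d) *If $K=K_1+\dots+K_m$, then $e^{\phi_c(K)}\le\sum_je^{\phi_c(K_j)}$.*

(e) *$\liminf_{\varepsilon\downarrow0}\phi_c(J_{m,\varepsilon})\ge\log m$.*

(f) *If the entries of $K$ sum to $1$, then $\phi_c(K)\ge c\,\mathrm{MI}(K)$.*

Parts (b) and (c) are the heart of the matter. In the game on $K_1\otimes K_2$, either player may use strata which correlate the two factors, and (b) says that neither gains by doing so. Part (c) is delicate because (2.2) involves $\log K$, whereas processing acts linearly on $K$.

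## 4 A universal measure of dependence

### 4.1 Arbitrary distributions

A *table of $\pi$* is a finite matrix
$$K(i,j)=\iint a_i(x)\,b_j(y)\,d\pi(x,y),\tag{4.1}$$
where the $a_i$ and $b_j$ are nonnegative measurable functions and all the entries lie in $(0,\infty)$. Define
$$\Phi_c(\pi)=\sup\{\phi_c(K):K\text{ is a table of }\pi\},\qquad\Phi=\Phi_1.\tag{4.2}$$
If $\pi$ is itself a positive finite table, then $\Phi_c(\pi)=\phi_c(\pi)$ by Theorem 3.1(c).

The supremum can be restricted considerably. Call a class of bounded functions of $x$, each with positive infimum, *determining* if its nonnegative linear combinations are dense in the nonnegative cone of $L_2(\pi_X)$. The same definition applies to functions of $y$. An example is the class of functions $1_E+\varepsilon$, where $\varepsilon>0$ and $E$ runs through a generating algebra.

**Lemma 4.1.** *The supremum in (4.2) is unchanged if the $a_i$ and the $b_j$ are restricted to determining classes.*

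We can now state the main result.

**Theorem 4.1.** *For every $c\in(0,1]$, $\Phi_c$ is a margin-free information. In addition:*

(a) *If $d\pi^*/d\pi=\alpha(x)\beta(y)e^{h(x,y)}$ with $\alpha,\beta>0$ and $0\le h\le\delta$, then $\Phi_c(\pi)-c\delta\le\Phi_c(\pi^*)\le\Phi_c(\pi)+c\delta$.*

(b) *$\Phi_c\ge c\,\mathrm{MI}$. In particular, $\Phi(\pi)\ge\mathrm{MI}(\pi^*)$ for every $\pi^*\sim\pi$.*

(c) *If $\pi=p\pi_1+(1-p)\pi_2$ with $0<p<1$, then $e^{\Phi_c(\pi)}\le e^{\Phi_c(\pi_1)}+e^{\Phi_c(\pi_2)}$. Equality holds if $\pi_1(E\times F)=\pi_2(E^c\times F^c)=1$ for some measurable sets $E,F$.*

(d) *$\Phi_c$ is lower semicontinuous in total variation. On separable metric spaces it is also lower semicontinuous under weak convergence.*

### 4.2 Particular cases

Let $\Delta(\pi)$ be the supremum of $\Delta(K)$ over the tables of $\pi$. For $t\ge0$, put
$$\psi(t)=\min_{0\le s\le1}\{\iota(s)+t(1-s^2)\},\qquad\iota(s)=\tfrac{1+s}2\log(1+s)+\tfrac{1-s}2\log(1-s).$$
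Since $\iota(s)\ge s^2/2$, we have $\psi(t)=t$ for $t\le1/2$. The minimum is never attained at $s=1$, where $\iota$ has infinite slope. Hence $\psi$ is strictly increasing. It is also continuous, with limit $\psi(\infty)=\log2$.

**Proposition 4.1.** *For every $\pi$,*
$$\psi\big(c\Delta(\pi)/4\big)\le\Phi_c(\pi)\le c\Delta(\pi)/2.$$
*If one of the variables is binary, the first inequality is an equality.*

**Example 4.1. Bivariate Bernoulli.** A $2\times2$ table with odds ratio $\omega$ has $\Phi=\psi(|\log\omega|/4)$. Thus $\Phi=\frac14|\log\omega|$ for $e^{-2}\le\omega\le e^2$. Beyond that range, $\Phi$ increases continuously to $\log2$. This limit is its value for a table with a structural zero and non-degenerate margins. □

**Example 4.2. Logistic regression.** Suppose that $\operatorname{logit}\mathbb P(X=1|Y=y)=b_0+b_1y$, and that the support of $Y$ is an interval of length $T$. Averaging over $y$ gives log-odds that lie between the extreme logits and can approach both. Hence $\Delta(\pi)=|b_1|T$, and $\Phi=\psi(|b_1|T/4)$ regardless of the intercept and of the distribution of $Y$ on that interval. □

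For two continuous variables, $\Phi$ is no longer confined to $[0,\log 2]$.

**Proposition 4.2.** *Let $\pi$ have density $\alpha(x)\beta(y)e^{xy}$ on $[0,T]^2$, with $\alpha,\beta>0$. Then $\Phi(\pi)=T^2/4$ for $T^2\le2$. As $T\to\infty$,*
$$\Phi(\pi)=\log(T/\kappa)+o(1),\qquad\kappa=\int_{\mathbb R}e^{-t^2}dt.$$

After affine relabelling, this covers every correlated Gaussian density truncated to a bounded rectangle. There $T^2$ is the area of the rectangle times the absolute value of the constant local dependence function of Holland and Wang (1987). Tables of a truncated distribution are also tables of the original one, so an untruncated correlated Gaussian distribution has $\Phi=\infty$. Section 6.1 explains why this is unavoidable.

### 4.3 More than two variables

For $d\ge2$ random objects $X_1,\dots,X_d$, replace (4.1) by the array with entries $\mathbb E\prod_ja^{(j)}_{i_j}(X_j)$. In (2.2), let $\nu^\perp$ be the product of the $d$ margins of $\nu$. Definitions (3.3) and (4.2) are otherwise unchanged.

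In Definition 2.1, the likelihood ratios now have $d$ marginal factors, (P2) refers to mutual independence, (P3) involves $d$ kernels, and (P5) concerns $X_1=\dots=X_d$.

**Theorem 4.2.** *Theorem 4.1 holds for $d$ variables, with part (b) replaced by*
$$\Phi_c(\pi)\ge\frac c{d-1}\,\mathrm{KL}(\pi\,\|\,\pi_{X_1}\times\dots\times\pi_{X_d}),$$
*where $\mathrm{KL}$ is the Kullback–Leibler divergence.*

## 5 Dependence versus information

We return to two variables. Let
$$\overline{\mathrm{MI}}(\pi)=\sup_{\pi^*\sim\pi}\mathrm{MI}(\pi^*),\qquad\mathcal C(\pi)=\sup_{n\geq1}\frac1n\,\overline{\mathrm{MI}}(\pi^{\otimes n}).$$
To interpret $\mathcal C$, suppose that $n$ independent pairs are observed subject to two separate selection mechanisms. One may depend on the whole $X$-sample, and the other on the whole $Y$-sample. Then $\mathcal C$ is the largest amount of information per pair that the selected samples can share.

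**Theorem 5.1.**

(a) *Every $\Psi\ge\mathrm{MI}$ satisfying (P1) and (P4) has $\Psi\ge\mathcal C$.*

(b) *For every $\pi$ with $\Phi(\pi)<\infty$,*
$$\Phi(\pi)-2\Phi(\pi)^2\le\mathcal C(\pi)\le\Phi(\pi).$$

(c) *A positive $2\times2$ table has $\mathcal C\ge\log(1+|\Upsilon|)$, where $\Upsilon=(\sqrt\omega-1)/(\sqrt\omega+1)$ is Yule's coefficient of colligation.*

Hence every additive margin-free upper bound on mutual information is at least $\Phi-2\Phi^2$. This holds uniformly over sample spaces and distributions. For weak dependence, $\Phi$ is therefore the smallest such bound to first order, and it has the operational meaning of $\mathcal C$.

Part (c) completes Example 2.3. In a $2\times2$ table, $\mathrm{MI}$ is at most the $\chi^2$-divergence from independence, which is the squared Pearson correlation. By the Cauchy–Schwarz inequality, the product of the row totals and the product of the column totals are each at least $(\sqrt{p_{00}p_{11}}+\sqrt{p_{01}p_{10}})^2$. The squared correlation is therefore at most $\Upsilon^2$. For small $\Upsilon\ne0$ this gives $\overline{\mathrm{MI}}\le\Upsilon^2<\mathcal C$, so $\overline{\mathrm{MI}}$ is not additive.

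## 6 Further consequences

### 6.1 Rényi's postulates

Rényi (1959) required a dependence measure of real variables to be:

- (A) defined for all non-constant $X$ and $Y$;
- (B) symmetric;
- (C) valued in $[0,1]$;
- (D) zero exactly under independence;
- (E) equal to $1$ when one variable is a function of the other;
- (F) invariant under Borel bijections of either variable;
- (G) equal to $|\rho|$ for a Gaussian vector with correlation $\rho$.

Let $m\in\{2,3,\dots,\infty\}$ be the smaller of the numbers of support points of $X$ and of $Y$.

**Corollary 6.1.** *The measure*
$$\mathrm D(X,Y)=\frac{1-e^{-\Phi(X,Y)}}{1-1/m}$$
*satisfies (P1) and (A)–(F). No measure satisfies (P1), (F) and (G) together.*

The obstruction is that all Gaussian distributions with $0<|\rho|<1$ become equivalent under (2.1) once one variable is rescaled. A construction which meets (G), such as the one sketched at the end of Section 6 of Geenens (2023), must therefore give up (P1) or (F). For the same reason, any measure that satisfies (P1) and (F) and dominates $\mathrm{MI}$ is infinite on all these distributions.

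### 6.2 Estimation

Although it is defined without any regularity assumption, $\Phi$ can be learnt from data.

**Proposition 6.1.** *For each $\eta\in(0,1)$ there are statistics $\widehat\Phi_n$, based on $n$ independent observations, such that for every distribution $\pi$ on $\mathbb R^2$,*
$$\mathbb P\big(\widehat\Phi_n\le\Phi(\pi)\text{ for all }n\big)\ge1-\eta\qquad\text{and}\qquad\widehat\Phi_n\to\Phi(\pi)\ \text{ almost surely}.$$

### 6.3 Latent classes and nonnegative matrices

By Theorem 4.1(c), $e^\Phi$ is a lower bound on the number of latent classes needed to make $X$ and $Y$ conditionally independent.

Additivity turns this into a bound on the amplification of dependence. Let $1\le\omega\le\omega'\le e^2$. Suppose that the distribution of $n$ independent binary pairs with odds ratio $\omega'$ is a mixture of $m$ distributions. Suppose also that each component is obtained from $n$ independent pairs with odds ratio $\omega$, by selecting and processing the two samples separately. Then Theorem 4.1 and Example 4.1 give
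$$m\ge(\omega'/\omega)^{n/4}.$$

Following Strassen (1988), Chee, Le and Ta (2024) defined the *asymptotic spectrum of nonnegative matrices*. It consists of the maps $F$ from nonnegative matrices to $[0,\infty)$ such that
$$F(K\otimes L)=F(K)F(L),\quad F(K\oplus L)=F(K)+F(L),\quad F(I_m)=m,\quad F(AKB^{\mathsf T})\le F(K)$$
for all nonnegative $K,L,A,B$. They showed that the maximum of these maps is the asymptotic nonnegative rank, and they gave the two examples mentioned in Section 1.

**Corollary 6.2.** *For a nonzero nonnegative matrix $K$, let $\pi_K$ be $K$ divided by the sum of its entries. Set $F_c(K)=e^{\Phi_c(\pi_K)}$ and $F_c(0)=0$. The maps $F_c$, $0<c\le1$, are distinct points of the asymptotic spectrum of nonnegative matrices.*

## 7 Conclusion

Margin-freeness is compatible with the additivity, monotonicity and calibration of mutual information. The measure $\Phi$ has all these properties on arbitrary sample spaces and for any number of variables.

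We do not claim uniqueness, since every $\Phi_c$ satisfies Definition 2.1. The choice $c=1$ is singled out within this family because it dominates mutual information. For $c<1$ this fails, by Proposition 4.1 and Theorem 5.1(a) and (c), applied to weakly dependent $2\times2$ tables. Two questions remain open: describing all margin-free informations, and evaluating (3.3) efficiently for large tables.

## Appendix A. Preliminaries

Besides elementary properties of entropy (Cover and Thomas, 2006), we use three standard facts.

1. A finite convex function on a polytope is upper semicontinuous (Rockafellar, 1970, Theorem 10.2).
2. A Kullback–Leibler divergence is the supremum of its values on finite partitions taken from any generating algebra (Dobrushin's theorem; see Gray, 2011). In particular, mutual information is a supremum over finite product partitions.
3. If $\xi$ takes values in an interval of length $\ell$, then $\log\mathbb Ee^\xi\le\mathbb E\xi+\ell^2/8$. The mean of $n$ independent copies of $\xi$ differs from $\mathbb E\xi$ by more than $t$ with probability at most $2e^{-2nt^2/\ell^2}$ (Hoeffding, 1963).

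**The operators.** The convex hull of the graph of a continuous $f$ is compact. So the maximum defining $\mathsf Cf$ is attained, and $\mathsf Cf$ is upper semicontinuous. Being concave, it is continuous by Fact 1. It follows that the minimum defining $\mathsf Mf$ is attained, and that $\mathsf Mf$ is continuous and $H$-convex. Both operators preserve order and are 1-Lipschitz in the uniform norm, and
$$\min f\le\mathsf Mf\le f\le\mathsf Cf\le\max f.$$

The operator $\mathsf C$ preserves $H$-convexity. Indeed, for a fixed kernel $q(w|z)$,
$$\mathbb Eg(\nu_W)-H(\nu)=\sum_wp_w\,(g-H)(\nu_w)-I(Z;W).$$
Each summand is the positively homogeneous extension of the convex function $g-H$, evaluated at the vector $\nu(\cdot)q(w|\cdot)$. It is therefore convex in $\nu$. So is $-I(Z;W)$, since mutual information is concave in the input distribution. Taking the supremum over $q$ shows that $\mathsf Cg-H$ is convex.

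**Lifting.** Suppose that $Z$ is a function of a finite-valued variable $\widetilde Z$. Any stratification of the distribution of $Z$ *lifts* to one of the distribution of $\widetilde Z$, by drawing $W$ from the same kernel $q(w|Z)$. The lift has the same cost, and it is proper if the original is. Within every stratum, the conditional distribution of $\widetilde Z$ given $Z$ is unchanged.

## Appendix B. Proofs of the main results

### Proof of Lemma 3.1

*Comparison.* Let $g$ be a lower function and $f$ an upper function, and suppose that $\max(g-f)>0$. Among the maximisers of $g-f$, choose $\nu$ of largest Euclidean norm. Either $g(\nu)>u(\nu)$ or $f(\nu)<u(\nu)$.

In the first case, take the stratification provided for $g$ and use the concavity of $f$. In the second, take the one provided for $f$ and use (3.1) for $g$. Either way we obtain a proper stratification with
$$\mathbb E(g-f)(\nu_W)\ge(g-f)(\nu).$$
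Every $\nu_w$ is then a maximiser. But strict convexity gives $\mathbb E\|\nu_W\|^2>\|\nu\|^2$, a contradiction. So $g\le f$, and at most one function is both upper and lower.

*The iterates are lower functions.* We have $v_1\ge v_0$, so the sequence (3.2) is increasing. It is bounded by $\max u$. By Appendix A, each $v_n$ is continuous, concave and $H$-convex.

Clearly $v_0$ is a lower function. Suppose that $v_n$ is one, and let $v_{n+1}(\nu)>u(\nu)$.

- If $v_{n+1}(\nu)=v_n(\nu)$, the stratification provided for $v_n$ also works for $v_{n+1}\ge v_n$.
- Otherwise, put $h=\mathsf M\max(u,v_n)$. Then $\mathsf Ch(\nu)=v_{n+1}(\nu)>\max(u,v_n)(\nu)\ge h(\nu)$. A stratification attaining $\mathsf Ch(\nu)$ is therefore proper, and it satisfies $\mathbb Ev_{n+1}(\nu_W)\ge\mathbb Eh(\nu_W)=v_{n+1}(\nu)$.

*The limit is the least upper function.* The limit $v$ is concave and $H$-convex, hence continuous by Fact 1. By Dini's theorem the convergence is uniform, so
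$$v=\mathsf C\mathsf M\max(u,v)\ge\mathsf M\max(u,v).$$
If $v(\nu)<u(\nu)$, a stratification attaining $\mathsf M\max(u,v)(\nu)$ must be proper, and it satisfies $I(Z;W)+\mathbb Ev(\nu_W)\le v(\nu)$. Thus $v$ is an upper function. By comparison, every upper function dominates each $v_n$, and hence $v$.

*The limit is a lower function.* Let $f=\mathsf C\min(u,v)$, so that $\min(u,v)\le f\le v$. If $f(\nu)<u(\nu)$, then $f(\nu)=v(\nu)$, and the stratification provided for $v$ works for $f$. So $f$ is an upper function, and minimality gives $f=v$.

If now $v(\nu)>u(\nu)$, a stratification attaining $\mathsf C\min(u,v)(\nu)=v(\nu)$ must be proper, and it satisfies $\mathbb Ev(\nu_W)\ge v(\nu)$. □

Definition 3.1 and comparison immediately give, for affine $\ell$,
$$u\le u'\Rightarrow V[u]\le V[u'],\qquad V[u+\ell]=V[u]+\ell,\qquad\mathsf Mu\le V[u]\le\mathsf Cu.\tag{B.1}$$

### Proof of Theorem 3.1

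Write $V_K=V[cu_K]$.

**(a)** The first assertions follow from (2.2) and (B.1), noting that $V_K=cu_K=0$ at point masses. Under the last hypothesis $|u_K-u_L|\le\delta$, and (B.1) gives the bound. In particular, $\phi_c$ is continuous on positive matrices of a given size.

**(b)** A cell of $K_1\otimes K_2$ is a pair $(Z_1,Z_2)$ of cells. If its distribution $\nu$ has margins $\nu^1$ and $\nu^2$, then
$$u_{K_1\otimes K_2}(\nu)=u_{K_1}(\nu^1)+u_{K_2}(\nu^2).$$
Put
$$f(\nu)=V_{K_1}(\nu^1)+V_{K_2}(\nu^2),\qquad g(\nu)=f(\nu)-I(Z_1;Z_2).$$
We claim that $f$ is an upper function and $g$ a lower function for $cu_{K_1\otimes K_2}$.

The function $f$ is concave. Where it is below the payoff, one of its two terms is below the corresponding payoff, say $V_{K_1}(\nu^1)<cu_{K_1}(\nu^1)$. Lift the stratification provided for $V_{K_1}$ as an upper function. The average decrease of the first term covers the cost. The second term does not increase on average, by concavity. So $f$ is an upper function.

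Next,
$$g(\nu)-H(\nu)=(V_{K_1}-H)(\nu^1)+(V_{K_2}-H)(\nu^2)$$
is convex. Where $g$ is above the payoff, so is $f$, and we may assume that $V_{K_1}(\nu^1)>cu_{K_1}(\nu^1)$. Lift the stratification provided for $V_{K_1}$ as a lower function, and write
$$g(\nu)=V_{K_1}(\nu^1)+(V_{K_2}-H)(\nu^2)+H(Z_2|Z_1).$$
On average, the first term does not decrease, by the choice of stratification. The second does not decrease, by convexity. The third is unchanged, because the lift preserves the conditional distribution of $Z_2$ given $Z_1$. So $g$ is a lower function.

Hence $g\le V_{K_1\otimes K_2}\le f$. Since $g=f$ on product distributions, taking maxima proves (b).

**(c)** By symmetry it suffices to treat $L=AK$. By continuity we may assume that $A$ is positive. Then
$$q(x|x',y)=\frac{A(x',x)K(x,y)}{L(x',y)}$$
is a positive Markov kernel. We work on the simplex of distributions $\nu$ of triples $(X',X,Y)$, with the payoff $\tilde u(\nu)=cu_K(\nu_{XY})$. By lifting, $f(\nu)=V_K(\nu_{XY})$ is an upper function for $\tilde u$.

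Define
$$R(\nu)=-H(X|X',Y)-\mathbb E_\nu\log q.$$
This is the average divergence of $\nu(\cdot|x',y)$ from $q(\cdot|x',y)$, so $R\ge0$.

Let $\sigma=\nu_{X'X}\times\nu_Y$, and integrate the identity $\log K=\log L+\log q-\log A$ against $\nu-\sigma$. The last term contributes nothing, so
$$u_K(\nu_{XY})=u_L(\nu_{X'Y})+\mathbb E_\nu\log q-\mathbb E_\sigma\log q.$$
Gibbs' inequality, applied for each fixed $(x',y)$, gives
$$-\mathbb E_\sigma\log q\ge H(X|X')\ge H(X|X',Y).$$
Therefore $u_K(\nu_{XY})\ge u_L(\nu_{X'Y})-R(\nu)$. Since $c\le1$ and $R\geq0$,
$$\tilde u(\nu)\ge c\,u_L(\nu_{X'Y})-R(\nu).\tag{B.2}$$

Now let $g(\nu)=V_L(\nu_{X'Y})-R(\nu)$. This function is continuous, and
$$g(\nu)-H(\nu)=(V_L-H)(\nu_{X'Y})+\mathbb E_\nu\log q$$
is convex. If $g(\nu)>\tilde u(\nu)$, then (B.2) gives $V_L(\nu_{X'Y})>cu_L(\nu_{X'Y})$. Lift the stratification provided for $V_L$ as a lower function. The lift preserves the conditional distribution of $X$ given $(X',Y)$, so it preserves $R$ on average. Hence $g$ is a lower function for $\tilde u$, and
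$$g\le f\le\phi_c(K).$$

Finally, take $\nu_{X'Y}$ to be a maximiser of $V_L$, and take $\nu(x|x',y)=q(x|x',y)$. Then $R(\nu)=0$ and $g(\nu)=\phi_c(L)$.

**(d)** Let $q(j|z)=K_j(z)/K(z)$ and $\ell_j(\nu)=-\mathbb E_\nu\log q(j|\cdot)$. The function $\ell_j$ is affine and nonnegative. Since $\mathbb E_{\nu^\perp}\log q(j|\cdot)\le0$, we have $u_K\le u_{K_j}+\ell_j$, and so $cu_K\le cu_{K_j}+\ell_j$. By (B.1),
$$V_K\le\phi_c(K_j)+\ell_j.$$
Stratify any $\nu$ with the kernel $q$, apply (3.1), and use the $j$th bound in stratum $j$. This gives
$$V_K(\nu)\le I(Z;W)+\sum_jp_j\phi_c(K_j)+H(W|Z)=H(W)+\sum_jp_j\phi_c(K_j)\le\log\sum_je^{\phi_c(K_j)}.$$

**(e)** Let $\nu$ be uniform on the diagonal. Every stratum of $\nu$ is a distribution $r$ on the diagonal, and its payoff is $c\log(1/\varepsilon)(1-\sum_i r_i^2)$. The bound $V[u]\ge\mathsf Mu$ gives
$$\phi_c(J_{m,\varepsilon})\ge\log m+\min_r\Big\{c\log(1/\varepsilon)\Big(1-\sum_ir_i^2\Big)-H(r)\Big\}.$$
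The minimum tends to $0$ as $\varepsilon\downarrow0$. Indeed, $H$ is small near the point masses, and $1-\sum_i r_i^2$ is bounded away from $0$ elsewhere.

**(f)** Let $K_X,K_Y$ be the margins of $K$, and let $\lambda=\log\{K/(K_X\times K_Y)\}$. Then $u_K(\nu)=\mathbb E_\nu\lambda-\mathbb E_{\nu^\perp}\lambda$. For each $x$,
$$\sum_y\nu_Y(y)\lambda(x,y)=\mathrm{KL}(\nu_Y\|K_Y)-\mathrm{KL}(\nu_Y\|K(\cdot|x))\le\mathrm{KL}(\nu\|K).\tag{B.3}$$
So $g(\nu)=c\,\mathbb E_\nu\lambda-\mathrm{KL}(\nu\|K)$ satisfies $g\le cu_K$. Since $g-H$ is affine, $g$ is a lower function. Its value at $\nu=K$ is $c\,\mathrm{MI}(K)$. □

### Proof of Lemma 4.1

Let $L$ be a table of $\pi$. Truncate the functions defining it, and then approximate them in $L_2$ by nonnegative combinations of members of the determining classes. By monotone convergence and the Cauchy–Schwarz inequality, $L$ is a limit of matrices $A_nK_nB_n^{\mathsf T}$, where $A_n,B_n\ge0$ and $K_n$ is a table built from those classes. These matrices are eventually positive. Theorem 3.1(a) and (c) then give $\phi_c(L)\le\sup_n\phi_c(K_n)$. □

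Call a table *regular* if its functions are bounded and bounded away from $0$. By Lemma 4.1, regular tables suffice in (4.2).

### Proof of Theorem 4.1

Symmetry is clear.

*(P1), (P6) and (a).* Let $K^*$ be a table of $\pi^*$, built from $a_i$ and $b_j$. The functions $a_i\alpha$ and $b_j\beta$ give a table $K$ of $\pi$, with $K\le K^*\le e^\delta K$ entrywise. Theorem 3.1(a) yields $\Phi_c(\pi^*)\le\Phi_c(\pi)+c\delta$. The hypothesis is symmetric, because $d\pi/d\pi^*=(e^{-\delta}/\alpha\beta)\,e^{\delta-h}$. This proves (a), which implies (P1) and (P6).

*(P3).* A regular table of $(X',Y')$ is the table of $(X,Y)$ built from the functions $\mathbb E[a_i(X')|X]$ and $\mathbb E[b_j(Y')|Y]$.

*(P4).* The Kronecker product of a table of each pair is a table of the combined pair. Theorem 3.1(b) therefore gives the inequality $\ge$.

For the converse, the functions $(1_E(x_1)+\varepsilon)(1_{E'}(x_2)+\varepsilon)$ form a determining class, and so do the analogous functions of $(y_1,y_2)$. A table built from them is obtained by selecting rows and columns of some $K_1\otimes K_2$, where $K_i$ is a table of the $i$th pair. Lemma 4.1 and Theorem 3.1(b) and (c) give the inequality $\le$.

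*(b).* Take finite partitions $\{E_i\}$ and $\{F_j\}$. The table built from $1_{E_i}+\varepsilon$ and $1_{F_j}+\varepsilon$, normalised to sum to $1$, converges to the table $\pi(E_i\times F_j)$ as $\varepsilon\downarrow0$. Now apply Theorem 3.1(f), the continuity of $\mathrm{MI}$ on tables of fixed size, and Fact 2.

*(P2).* Under independence every table has rank one, so $\Phi_c=0$. The converse follows from (b).

*(P5).* A regular table of $(X,X)$ is a sum of $m$ positive matrices of rank one. Theorem 3.1(d) gives $\Phi_c\le\log m$. Conversely, $J_{m,\varepsilon}$ is a table of $(X,X)$: take $a_i=1_{\{i\}}/\mathbb P(X=i)$ and $b_j=J_{m,\varepsilon}(\cdot,j)$. Theorem 3.1(e) gives the reverse inequality.

*(c).* The inequality is Theorem 3.1(d), applied to regular tables.

For the equality, let $K_1,K_2$ be tables of $\pi_1,\pi_2$. Multiply the functions defining $K_1$ by $1_E/p$ and $1_F$, and those defining $K_2$ by $1_{E^c}/(1-p)$ and $1_{F^c}$. Together they represent the nonnegative matrix $K_1\oplus K_2$ in the form (4.1).

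Fix $0\le k\le n$, and put $N=\binom nk$ and $G=K_1^{\otimes k}\otimes K_2^{\otimes(n-k)}$. Up to the order of rows and columns, $(K_1\oplus K_2)^{\otimes n}$ contains $I_N\otimes G$ as a submatrix. Taking nonnegative combinations of rows shows that $J_{N,\varepsilon}\otimes G$ is a table of $\pi^{\otimes n}$. By (P4) and Theorem 3.1(b) and (e),
$$e^{n\Phi_c(\pi)}\ge\binom nke^{k\phi_c(K_1)+(n-k)\phi_c(K_2)}.$$
Sum over $k$, take $n$th roots and let $n\to\infty$. This gives $e^{\Phi_c(\pi)}\ge e^{\phi_c(K_1)}+e^{\phi_c(K_2)}$. Now take suprema over $K_1$ and $K_2$.

*(d).* For fixed functions that are bounded and bounded away from $0$, the map $\pi\mapsto\phi_c(K)$ is continuous in total variation. It is weakly continuous if the functions are also continuous. On a separable metric space, such continuous functions form a determining class for every distribution. In both cases, $\Phi_c$ is a supremum of continuous maps. □

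### Proof of Proposition 4.1

First let $K$ be a positive table with two rows, labelled $x=\pm1$. Put $\theta=\Delta(K)/4$ and $t=c\theta$. We show that $\phi_c(K)=\psi(t)$, and may assume that $\theta>0$.

After rescaling rows and columns, $K(x,y)=e^{x\zeta(y)}$ with $\max\zeta=\theta$ and $\min\zeta=-\theta$. Under any $\nu$, the regression of $\zeta(Y)$ on $X$ is linear with slope at most $\theta$. Hence, for every real $r$,
$$cu_K(\nu)=c\operatorname{Cov}_\nu(X,\zeta(Y))\le t\operatorname{Var}_\nu X\le t\,\mathbb E_\nu(X-r)^2.$$
The right side is affine in $\nu$, so it also bounds $V_K$.

Stratify with $q(w|x,y)=(1+swx)/2$, where $w=\pm1$ and $0\le s\le 1$. The cost is at most $\iota(s)$, and $\mathbb E(X-sW)^2=1-s^2$. Using $r=sw$ in stratum $w$, inequality (3.1) gives $V_K\le\iota(s)+t(1-s^2)$. So $\phi_c(K)\le\psi(t)$.

Conversely, let $\nu$ be uniform on two cells $(1,y_+)$ and $(-1,y_-)$ with $\zeta(y_\pm)=\pm\theta$. A stratum in which $|\mathbb EX|=s$ has entropy $\log2-\iota(s)$ and payoff $t(1-s^2)$. Thus $V_K(\nu)\ge\mathsf M(cu_K)(\nu)\ge\psi(t)$.

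Now let $\pi$ be arbitrary. Any two rows of a table of $\pi$ form a table of $\pi$, which gives the lower bound. The upper bound follows from Theorem 3.1(a).

If $X$ is binary and non-constant, every regular table of $\pi$ has the form $AK$, where $A\ge0$ and $K$ is a two-row table of $\pi$. Theorem 3.1(c) then gives equality. If $X$ is constant, both sides vanish. □

### Proof of Proposition 4.2

By (P1) we may take the density proportional to $e^{xy}$. Round $x$ and $y$ down to the grid $x_k=kT/N$, $0\le k<N$. This changes the log-density uniformly by $O(1/N)$. The tables of the rounded density all have the form $AK_NB^{\mathsf T}$, where $K_N=(e^{x_kx_l})$, and they include $K_N$. By (P6), $\Phi(\pi)=\lim_N\phi_1(K_N)$. Note that $u_{K_N}(\nu)=\operatorname{Cov}_\nu(X,Y)$.

This covariance is at most $T^2/4$, and $\Delta(K_N)\to T^2$. Proposition 4.1 therefore gives $\Phi(\pi)=T^2/4$ for $T^2\le2$.

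For the lower bound at large $T$, let $\nu$ be uniform on the diagonal. By Gibbs' inequality, a stratum in which $X$ has mean $r$ satisfies
$$H-\operatorname{Var}X\le\log\sum_ke^{-(x_k-r)^2}\le\log(1+\kappa N/T).$$
Hence $\phi_1(K_N)\ge\log N-\log(1+\kappa N/T)$, and so $\Phi(\pi)\ge\log(T/\kappa)$.

For the upper bound, put $S=(X+Y)/2$. For every $r$ we have $u_{K_N}(\nu)\le\mathbb E_\nu(S-r)^2$, so the same affine bound holds for $V_{K_N}$. Choose points $r_1,\dots,r_M$ and stratify with $q(w|z)\propto e^{-(S-r_w)^2}$. Since $I(Z;W)\le\mathbb E\log\{Mq(W|Z)\}$, inequality (3.1) gives
$$V_{K_N}(\nu)\le-\mathbb E_\nu\log\Big(\frac1M\sum_we^{-(S-r_w)^2}\Big).$$
Let the $r_w$ form ever finer uniform grids of $[-a,T+a]$. We obtain
$$e^{\Phi(\pi)}\le(T+2a)\Big/\int_{-a}^ae^{-t^2}dt.$$
The choice $a=\sqrt T$ completes the proof. □

### Proof of Theorem 4.2

Lemma 3.1 does not involve the number of variables. The continuity assertion in Theorem 3.1(a), and the proofs of Theorem 3.1(b) and (d), apply to arrays unchanged. Arrays of rank one again have $u_K=0$. Three steps need adjustment.

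*Theorem 3.1(c).* Process one coordinate at a time, and let $Y$ stand for all the other coordinates. Take $\sigma$ to be the product of $\nu_{X'X}$ and the one-dimensional margins of $Y$. Gibbs' inequality was applied for each fixed $y$, so the proof is otherwise the same.

*Theorem 3.1(e).* Replace $J_{m,\varepsilon}$ by the array $\prod_{j\ge2}J_{m,\varepsilon}(i_1,i_j)$. It is obtained from the diagonal array by applying $J_{m,\varepsilon}$ to coordinates $2,\dots,d$. The payoff on the diagonal is multiplied by $d-1$, so the same limit holds.

*Theorem 3.1(f).* Let $\lambda$ be the logarithm of the ratio of $K$ to the product of its margins. The computation (B.3) now gives $\mathbb E_{\nu^\perp}\lambda\le(d-1)\mathrm{KL}(\nu\|K)$. Hence
$$g(\nu):=\frac c{d-1}\mathbb E_\nu\lambda-\mathrm{KL}(\nu\|K)\le\frac c{d-1}u_K(\nu).$$
The function $g^+=\max(g,0)$ is continuous and $H$-convex. If $g^+(\nu)>cu_K(\nu)$, then $g^+(\nu)=0$ and $u_K(\nu)<0$. In that case $\nu$ is not a point mass, and any proper stratification satisfies $\mathbb Eg^+(\nu_W)\ge g^+(\nu)$. So $g^+$ is a lower function, and evaluating it at $\nu=K$ gives the stated bound.

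With these replacements, the proofs of Lemma 4.1 and Theorem 4.1 go through. In the definition of determining classes and in Lemma 4.1, use $L_d$ and Hölder's inequality in place of $L_2$ and the Cauchy–Schwarz inequality. □

### Proof of Theorem 5.1

If $\pi^*\sim\pi^{\otimes n}$, then $\mathrm{MI}(\pi^*)\le\Psi(\pi^*)=n\Psi(\pi)$. This proves (a) and the upper bound in (b). The lower bounds rest on the following random coding argument.

*Claim.* If $K$ is a regular table of $\pi$ and $\nu$ satisfies $\mathbb E_{\nu^\perp}K=1$, then $\mathcal C(\pi)\ge\mathbb E_\nu\log K$.

We may assume that the right side is positive. Fix $0<s<t<\mathbb E_\nu\log K$ and let $M=\lceil e^{ns}\rceil$. Draw $(\mathbf x_i,\mathbf y_i)$, $i\le M$, independently from $\nu^{\otimes n}$, and put $L_{ij}=K^{\otimes n}(\mathbf x_i,\mathbf y_j)$. Then $\mathbb EL_{ij}=1$ for $i\ne j$, while $\mathbb P(L_{ii}\ge e^{nt})\to1$ by the law of large numbers.

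By Markov's inequality, for large $n$ there is a realisation in which $\sum_{i\ne j}L_{ij}\le2M^2$, and in which $m\ge M/2$ indices have $L_{ii}\ge e^{nt}$. Keep those rows and columns, and divide each row by its diagonal entry. The resulting matrix has unit diagonal, and its off-diagonal sum is at most $2M^2e^{-nt}=o(m)$.

Normalise this matrix to be the distribution of a pair $(U,U')$. Then $\mathbb P(U=U')\to1$, and $U$ is uniform on $m$ values given that $U=U'$. Conditioning on the indicator of this event changes mutual information by at most $\log2$. Hence
$$I(U;U')\ge(1-o(1))\log m-\log2.$$

The distribution of $(U,U')$ is a regular table of $\pi^{\otimes n}$, built from some functions $A_i$ and $B_j$. Define
$$d\pi^*=\Big(\sum_iA_i\Big)\Big(\sum_jB_j\Big)\,d\pi^{\otimes n}.$$
Then $\pi^*\sim\pi^{\otimes n}$, and $(U,U')$ arises from $\pi^*$ through the kernels $A_i/\sum_{i'}A_{i'}$ and $B_j/\sum_{j'}B_{j'}$. So $\overline{\mathrm{MI}}(\pi^{\otimes n})\ge I(U;U')$. This gives $\mathcal C(\pi)\ge s$ and proves the claim.

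*Lower bound in (b).* The bound is trivial unless $\Phi(\pi)\le1/2$, which we now assume. Let $K$ be a regular table, and let $\nu$ maximise $u_K$. Rescale the columns so that the first row is constant. Then each row of $\log K$ has range at most $\Delta(K)$. Next, rescale the rows so that $\sum_y\nu_Y(y)K(x,y)=1$ for every $x$.

Fact 3 gives $\mathbb E_{\nu^\perp}\log K\ge-\Delta(K)^2/8$. By the claim,
$$\mathcal C(\pi)\ge u_K(\nu)-\Delta(K)^2/8\ge\phi_1(K)-\Delta(K)^2/8.$$
Proposition 4.1 gives $\psi(\Delta(K)/4)\le\phi_1(K)\le1/2$. Since $\psi$ is strictly increasing and is the identity on $[0,1/2]$, it follows that $\Delta(K)\le4\phi_1(K)$. Thus $\mathcal C(\pi)\ge\phi_1(K)-2\phi_1(K)^2$. Now let $\phi_1(K)\to\Phi(\pi)$.

*Part (c).* A regular $2\times2$ table with Yule coefficient $\Upsilon'$ can be rescaled and relabelled as $K(x,y)=1+|\Upsilon'|xy$, with $x,y=\pm1$. With $\nu$ uniform on the diagonal, the claim gives $\mathcal C\ge\log(1+|\Upsilon'|)$. Regular tables approximate $\pi$, so we may let $\Upsilon'\to\Upsilon$. □

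### Proof of Corollary 6.1

If $m<\infty$, conditioning on the variable with $m$ values writes $\pi$ as a mixture of $m$ product distributions. Theorem 4.1(c) then gives $\Phi\le\log m$, which is (C).

If $Y$ is a function of $X$, then for every finite $m'\le m$ the two variables have a common function taking exactly $m'$ values. By (P3) and (P5), $\Phi=\log m$, which is (E). The remaining properties follow from Theorem 4.1, since $m$ is unchanged by (2.1) and by Borel bijections.

Now let $(X,Y)$ be Gaussian with standard margins and correlation $0<|\rho|<1$. Put $\gamma=\rho/(1-\rho^2)$. The density of $(\gamma X,Y)$ has the form $\alpha(x)\beta(y)e^{xy}$. So (P1) and (F) force the same value for all such $\rho$, which contradicts (G). □

### Proof of Proposition 6.1

Consider the functions $1_E+\varepsilon$, where $E$ is an interval with rational endpoints and $\varepsilon>0$ is rational. They form a countable class which is determining for every distribution on $\mathbb R$.

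Enumerate the tables $K_k$ built from this class. Suppose that $K_k$ has $N_k$ entries, whose integrands lie in $[1/B_k,B_k]$. Let $\widehat K_{k,n}$ be its empirical version, and put
$$\varepsilon_{k,n}=B_k^2\sqrt{\frac{\log(8N_kk^2n^2/\eta)}{2n}},\qquad\widehat\Phi_n=\max_{k\le n}\big\{\phi_1(\widehat K_{k,n})-2\varepsilon_{k,n}\big\}.$$
The logarithm is $B_k$-Lipschitz on $[1/B_k,B_k]$. By Fact 3, outside an event of probability at most $\eta/(4k^2n^2)$, all entries of $\log\widehat K_{k,n}-\log K_k$ are at most $\varepsilon_{k,n}$ in absolute value. In that case $|\phi_1(\widehat K_{k,n})-\phi_1(K_k)|\le2\varepsilon_{k,n}$.

These probabilities sum, over $k$ and $n$, to less than $\eta$, which proves the confidence statement. By the Borel–Cantelli lemma, almost surely only finitely many pairs $(k,n)$ are exceptional. Hence $\widehat\Phi_n\le\Phi(\pi)$ eventually, and $\liminf_n\widehat\Phi_n\ge\phi_1(K_k)$ for every $k$. Lemma 4.1 gives the convergence. □

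### Proof of Corollary 6.2

Each $F_c$ is finite by Theorem 4.1(c). The three identities are (P4), the equality case of Theorem 4.1(c), and (P5).

If $AKB^{\mathsf T}\ne0$, every table of $\pi_{AKB^{\mathsf T}}$ is a table of $\pi_K$, which gives monotonicity.

Finally, a $2\times2$ table $K$ with odds ratio $e$ has $F_c(K)=e^{c/4}$ by Proposition 4.1. So the maps $F_c$ are distinct. □
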